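# Optimal Privacy-Aware Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The runtime of a rejection sampler can reveal information about the database that defines its target. Awan and Rao proposed an exact sampler with data-independent runtime of mean $1/s$, where $s$ is the ratio of the masses of a squeeze function and an envelope. We show that its output and runtime, released together, can violate $\epsilon$-differential privacy for every $\epsilon$. We then give an exact sampler with data-independent runtime for which the joint release adds at most $2\eta$ to the privacy parameter. If the acceptance probability is at least $p_0$, its expected runtime is $O(p_0^{-1}\log(8p_0/(s\eta)))$, an exponential improvement in the dependence on $s$. This is optimal among all black-box samplers, and the leading constant is optimal as $s\to0$. The improvement is possible with runtime tails $\exp(-ct/\log^{b}t)$ exactly when $b>2$. We also give exact samplers with purely private runtime that need no squeeze function. For strongly concave and smooth utilities, our method reduces the expected runtime from exponential to polynomial in the dimension.

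## 1. Introduction

A proof of differential privacy (DP) usually concerns only the output of a mechanism. An analyst who submits a query also sees how long the answer takes, so the guarantee has to cover the pair of output and runtime (Haeberlen et al., 2011). This is a particular concern for the exponential mechanism (McSherry and Talwar, 2007), whose normalizing constant is usually unknown and determines the runtime of a rejection sampler.

Awan and Rao (2023) showed that this runtime satisfies $\epsilon$-DP for no $\epsilon$, unless the acceptance probability is the same for adjacent databases. Their strongest remedy uses a squeeze function, that is, a lower bound on the target. If the squeeze has a fraction $s$ of the mass of the envelope, their sampler is exact and has runtime $\mathrm{Geom}(s)$ on every database. They asked whether weaker assumptions could suffice, and whether the runtime could be made private without being made data-independent.

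Their theorem leaves two further issues. First, $s$ can be exponentially smaller than the acceptance probability. Second, the theorem describes the two marginal distributions, whereas privacy depends on the joint one.

**Contributions.** Our main result, Theorem 9, is an exact sampler with data-independent runtime whose output and runtime are independent up to a factor $e^{\pm\eta}$. Given a lower bound $p_0$ on the acceptance probability, for which $s$ is always a valid choice, its runtime $T$ satisfies
$$\mathbb E T\le \frac{\Lambda+3\log\Lambda+O(1)}{-\log(1-p_0)},\qquad \Lambda=\log\frac{8p_0}{s\eta}.$$
The squeeze sampler has no such joint guarantee (Example 4).

Theorem 6 gives matching lower bounds. It also shows that the squeeze cannot be dropped, that $\eta=0$ is impossible, and that no exact sampler with a data-independent, exponentially tailed runtime has mean below $1/s-1$.

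Theorem 12 extends the construction to any interruptible exact sampler. For the strongly concave and smooth utilities studied by Awan and Rao, with condition number $\kappa$ in dimension $d$, this replaces their runtime $\kappa^{d/2}$ by a polynomial in $\kappa$ and $d$. Finally, Propositions 13 and 14 answer their question about private runtimes.

**Related work.** Ben Dov et al. (2023) and Ratliff and Vadhan (2024, 2025) study the joint privacy of output and runtime for general programs. Their general conversions to pure DP perturb the output distribution. Mangoubi and Vishnoi (2022) and Lin et al. (2024) obtain pure DP for log-concave targets in polynomial time, also without sampling the target exactly. Seeman et al. (2021) sample exactly but do not protect the runtime.

Our sampler contains a Bernoulli factory whose number of coin flips is drawn in advance. Such factories appear in Keane and O'Brien (1994), Mendo (2019) and Koskela et al. (2025). Removing bias with a randomly chosen level follows McLeish (2011) and Rhee and Glynn (2015). From Nacu and Peres (2005) we take hypergeometric conditioning along doubling sample sizes, and the link between exponential tails and analyticity. To our knowledge, the optimal cost of a data-independent runtime and the tail threshold were not previously known. Other borrowed ideas are credited where they are used.

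## 2. Background and notation

For each database $D$, let $\tilde\pi_D$ be an unnormalized density and $\pi_D$ its normalization. We use the same symbol for a density and its distribution, and we drop the subscript $D$ when the database is fixed. We write $\lambda(p)=-\log(1-p)$, so that $p\le\lambda(p)\le2p$ for $p\le1/2$. Geometric distributions have support $\{1,2,\dots\}$.

### 2.1 Privacy of output and runtime

A family of distributions $\{M_D\}$ is $(\epsilon,\delta)$-DP if $M_D(B)\le e^\epsilon M_{D'}(B)+\delta$ for all events $B$ and all adjacent $D,D'$ (Dwork et al., 2006). When $\delta=0$ we write $\epsilon$-DP. Below, $X$ is the output of a sampler and $T<\infty$ is its runtime.

**Definition 1.** A sampler is *exact* if $X\sim\pi_D$ for every $D$. It has *data-independent runtime* if the distribution of $T$ does not depend on $D$. It has *leakage at most $\eta$* if there is a distribution $\nu$, not depending on $D$, such that for all $D$, $B$ and $t$,
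$$e^{-\eta}\pi_D(B)\nu(t)\le P_D(X\in B,\,T=t)\le e^{\eta}\pi_D(B)\nu(t).$$

If $\{\pi_D\}$ is $(\epsilon,\delta)$-DP, then so is $\{\pi_D\otimes\nu\}$. Leakage at most $\eta$ therefore makes the pair $(X,T)$ satisfy $(\epsilon+2\eta,e^\eta\delta)$-DP. In particular, pure DP is preserved.

### 2.2 Rejection sampling with a squeeze function

As in Awan and Rao (2023), the runtime is the number of iterations. All iterations take the same time, and each evaluates the target at most once.

**Assumption 2.** There are public constants $0<s\le p_0\le1/2$ such that, for every $D$:

1. we know densities $L_D,U_D$ and constants with $c_{L,D}L_D\le\tilde\pi_D\le c_{U,D}U_D$ and $c_{L,D}/c_{U,D}=s$;
2. the acceptance probability $p_D=c_{U,D}^{-1}\int\tilde\pi_D$ is at least $p_0$.

Part 1 is the hypothesis of the squeeze theorem of Awan and Rao, and it implies part 2 with $p_0=s$. The bound $1/2$ can be arranged by decreasing $c_{L,D}$ and $p_0$.

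Besides draws from $U_D$, we use one draw from $L_D$, which is an explicit distribution in their applications. If no direct method is available, this draw can be made by rejection from $U_D$. That needs no target evaluations and adds a $\mathrm{Geom}(s)$ time that is independent of the draw, so it affects none of the properties in Definition 1.

Iteration $i$ draws $X_i\sim U$ and $Y_i\sim\mathrm{Unif}(0,1)$. We call it *accepted* if $Y_ic_UU(X_i)\le\tilde\pi(X_i)$, and *marked* if $Y_ic_UU(X_i)\le c_LL(X_i)$. Given acceptance, $X_i\sim\pi$ and the iteration is marked with probability $s/p$. Given a mark, $X_i\sim L$. Note also that
$$0\le L/\pi\le p/s. \tag{1}$$
We write $G\sim\mathrm{Geom}(p)$ for the first accepted iteration. The *squeeze sampler* of Awan and Rao publishes $X_G$ at the first marked iteration.

## 3. Privacy risk of the squeeze sampler and limits on its alternatives

In this section we first show that the squeeze sampler can leak through the dependence between its output and runtime. We then bound the cost of any sampler that could replace it.

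**Proposition 3.** *If the pair $(X,T)$ released by the squeeze sampler is $\epsilon$-DP, then $\{L_D\}$ is $\epsilon$-DP.*

*Proof.* We have $T=1$ exactly when the first iteration is marked, and then $X=X_1$. Hence $P_D(X\in B,T=1)=sL_D(B)$ for every $B$. ∎

**Example 4.** Let $0<\epsilon\le1$, and consider two adjacent databases with $\log\tilde\pi_D(x)=-x^2/2+\theta_D\sin x$, where $\theta_D\in\{0,\epsilon/2\}$. This exponential mechanism is $\epsilon$-DP. Both log-densities are $\frac12$-strongly concave and $\frac32$-smooth, so the construction of Awan and Rao (2023, Section 5.1) gives $L_D=N(x_D^*,2/3)$, where $x_D^*$ is the mode. The two modes differ, so the ratio of the two squeeze densities is unbounded. Thus $(X,T)$ is not $\epsilon'$-DP for any finite $\epsilon'$.

The squeeze theorem is correct as a statement about marginals. What fails is the conclusion drawn from it, that the sampler has no additional privacy cost.

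### 3.1 Lower bounds for black-box samplers

A *black-box sampler* is given $U,L,c_U,c_L$ and $p_0$. It may evaluate the target at adaptively chosen points and may output any point. Its guarantees must hold for every target that satisfies Assumption 2.

We take $U=L$ uniform on $[0,1)$, with $c_U=1$ and $c_L=s$. Fix $a\in[s,p_0]$ and $r\in(0,1)$. Split $[0,1)$ into $N$ equal cells, put each cell in a set $A$ independently with probability $r$, and let $\tilde\pi=a+(1-a)1_A$. As $N\to\infty$, the acceptance probability tends in probability to $a+(1-a)r$, and $\pi(A^c)$ tends in probability to
$$w(r)=\frac{a(1-r)}{a+(1-a)r}.$$

We compare this with an ideal experiment $P_r$. There, each distinct point that is queried or output receives an independent $\mathrm{Bernoulli}(r)$ label. A query returns $1$ on label 1 and $a$ on label 0. Let
$$f_n(r)=P_r(T=n,\ X\text{ has label }0).$$

**Lemma 5.** *As $N\to\infty$, the probabilities of $\{T=n\}$ and $\{T=n,X\notin A\}$, averaged over $A$, tend to $P_r(T=n)$ and $f_n(r)$. Both limits have the form*
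$$\sum_{k=0}^{n+1}b_k\binom{n+1}{k}r^k(1-r)^{n+1-k}, \tag{2}$$
*where $b_k$ is the probability of the event given that exactly $k$ of the first $n+1$ labels are 1. The same holds with $T\le n$ in place of $T=n$.*

*Proof.* Fix the internal randomness of the sampler. Queries have two possible answers, so only finitely many points can be queried or output by time $n$. For large $N$ these lie in distinct cells, and then the two experiments agree. Dominated convergence gives the limits. The events involve at most $n+1$ labels, and conditioning on their sum gives (2). ∎

At a complex point $z$, the polynomial (2) has modulus at most $\max_kb_k\cdot(|z|+|1-z|)^{n+1}$.

We also use the following case of the Denjoy–Carleman theorem (Rudin, 1987, Chapter 19). If a smooth function $\Phi$ on $\mathbb R$ vanishes on an interval and satisfies $\sup|\Phi^{(k)}|\le(Ck\log(k+e))^k$ for all $k\ge1$, then $\Phi\equiv0$.

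**Theorem 6.** *Consider an exact black-box sampler, and let $\tau$ be the supremum of $\mathbb ET$ over targets.*

1. *If its runtime is data-independent, then $\mathbb E(1-p_0)^T\le s/p_0$, and so $\tau\ge\log(p_0/s)/\lambda(p_0)$.*
2. *If its runtime is data-independent and $P(T>t)\le\exp(-ct/\log^2t)$ for some $c>0$ and all large $t$, then $\tau\ge1/s-1$.*
3. *If it has leakage at most $\eta\le1$, then $\eta>0$ and $\tau\ge\log(8/\eta)/(123p_0)$.*

*Proof.* *Part 1.* Take $a=s$ and $r_0=(p_0-s)/(1-s)\le p_0$, and let $\nu$ be the distribution of $T$. For $r\in(r_0,1)$, the random target satisfies Assumption 2 with probability tending to 1. Lemma 5 then gives $P_r(T=n)=\nu(n)$. Together with exactness, it also gives $0\le w(r)-\sum_{n\le m}f_n(r)\le\sum_{n>m}\nu(n)$ for every $m$. Hence
$$\sum_{n}f_n(r)=w(r)\qquad\text{for }r\in(r_0,1). \tag{3}$$

The coefficients in (2) are unique, so those of $P_r(T=n)$ all equal $\nu(n)$. Those of $f_n$ therefore lie in $[0,\nu(n)]$. The coefficient with $k=0$ equals $\nu(n)$, because in that case the output has label 0. Thus $f_n(r)\ge\nu(n)(1-r)^{n+1}$, and wherever (3) holds,
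$$\mathbb E(1-r)^T\le\frac{s}{s+(1-s)r}. \tag{4}$$
Letting $r\downarrow r_0$ gives $\mathbb E(1-p_0)^T\le s/p_0$. Jensen's inequality gives the bound on $\tau$.

*Part 2.* We show that (3) extends to all of $(0,1)$. For complex $\theta$ with imaginary part $y$, the point $z=\sin^2(\theta/2)$ satisfies $|z|+|1-z|=\cosh y\le e^{y^2/2}$. So
$$|f_n(\sin^2(\theta/2))|\le\nu(n)e^{(n+1)y^2/2}.$$
By Cauchy's estimate on a circle of radius $\sqrt{k/(n+1)}$, the $k$th derivative of this function at any real $\theta$ is at most $\nu(n)(ek(n+1))^{k/2}$ in modulus.

Let $\omega(t)=ct/(2\log^2(t+e^2))$. The tail assumption gives $\mathbb Ee^{\omega(T)}<\infty$. Differentiation shows that $(t+1)^ke^{-\omega(t)}$ decreases for $t\ge C_1k\log^2(k+e)$. Hence $\mathbb E(T+1)^k\le(C_2k\log^2(k+e))^k$, with constants independent of $k$.

It follows that $\sum_nf_n(\sin^2(\theta/2))$ is smooth, with $k$th derivative bounded by
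$$(ek)^{k/2}\,\mathbb E(T+1)^{k/2}\le(C_3k\log(k+e))^k.$$
The function $w(\sin^2(\theta/2))$ is periodic and real analytic, so it satisfies a bound of the same form. By (3) and the Denjoy–Carleman theorem, the two functions agree everywhere.

Thus (4) holds for all $r\in(0,1)$. Since $(1-r)^T\ge1-rT$, we get $\mathbb ET\ge(1-s)/(s+(1-s)r)$. Now let $r\downarrow0$.

*Part 3.* Take $a=p_0$, so that every $A$ gives a valid target. With $\ell=p_0/(1-p_0)\le1$, we have $w(r)=(1-r)/(1+r/\ell)$. Let $\nu$ be as in Definition 1. For any $n$ with $Q=\sum_{t\le n}\nu(t)>0$, define the polynomial
$$h(z)=\frac{1+z/\ell}{Q}\sum_{t\le n}f_t(z)-(1-z).$$
The leakage bound and Lemma 5 give $|h|\le e^\eta-1\le2\eta$ on $[0,1]$. On the other hand, $|h(-\ell)|=1+\ell\ge1$. This rules out $\eta=0$.

Assume now that $\tau<\infty$. Each new cell that the sampler queries or outputs lies in $A$ with probability $r$, independently of the past. So the averaged probability of $X\in A$ is at most $r(\tau+1)$, and therefore $1-w(r)\le r(\tau+1)$. Letting $r\downarrow0$ gives $\tau\ge1/p_0-1\ge1/(2p_0)\ge1$.

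Take $n=\lfloor2\tau\rfloor$. Then $n+1\le3\tau$, and Markov's inequality gives $Q\ge e^{-\eta}/2\ge1/6$. For $|z|\le9\ell$,
$$|h(z)|\le60(1+18\ell)^{n+1}+10\le70e^{108p_0\tau}.$$
The map $\zeta\mapsto\ell(2-\zeta-1/\zeta)/4$ sends the unit circle to $[0,\ell]$, the point $\zeta_0=3+2\sqrt2$ to $-\ell$, and the circle $|\zeta|=\zeta_0^2$ into the disc $|z|\le9\ell$. Hadamard's three-circle theorem, with radii $1,\zeta_0,\zeta_0^2$, gives $1\le140\eta e^{108p_0\tau}$. Hence
$$\log(8/\eta)\le\log1120+108p_0\tau\le123p_0\tau.\qquad∎$$

**Remark 7.** A sampler that is exact with data-independent runtime for all positive targets with $p_D\ge p_0$ would satisfy $\mathbb E(1-p_0)^T\le s/p_0$ for every $s>0$, which is impossible. So the squeeze assumption cannot simply be removed, even if an infinite expected runtime is allowed.

## 4. Exact samplers with jointly private output and runtime

In this section we give a sampler that attains the bounds of Theorem 6, and then extend it beyond rejection sampling. We finish with two samplers that need no squeeze function, whose runtimes are private but not data-independent.

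### 4.1 Truncation with a bias correction

Suppose that we draw the number of iterations in advance, and output a draw from $L$ if nothing is accepted. This biases the output by a multiple of $L-\pi$. A marked sample also has distribution $L$, so replacing it by another accepted sample creates a bias in the opposite direction. We choose the replacement probabilities so that the two biases cancel for every $p\ge p_0$.

> **Algorithm 1: Truncated rejection sampling with bias correction**
>
> 1. Draw a level $J$ with $P(J=j)=q_j$, and draw $X_0\sim L$.
> 2. Run exactly $T=n_J$ iterations. Let $K$ be the number accepted.
> 3. If $K=0$, output $X_0$.
> 4. If $K\ge2$ and the first accepted iteration is marked, then with probability $\psi_J(K)$ output the second accepted sample.
> 5. In all other cases, output the first accepted sample.

We now specify the parameters, all of which are public. Fix $\eta\in(0,1]$ and $\beta\in(1,2]$, and let $\Lambda=\log(8p_0/(s\eta))>2$. Set
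$$\rho_1=p_0\Big(1-\frac1\Lambda\Big)^2,\quad n_0=\Big\lceil\frac{\Lambda+3\log\Lambda}{\lambda(\rho_1)}\Big\rceil,\quad n_1=\Big\lceil\frac{5000\Lambda^3}{(\beta-1)^2p_0}\Big\rceil,\quad q_1=\Lambda^{-3}.$$
For $j\ge2$, set
$$\Delta_j=\frac{\beta-1}{\Lambda j^\beta},\quad \sqrt{\rho_j}=\sqrt{\rho_{j-1}}+\Delta_j\sqrt{p_0},\quad n_j=2n_{j-1},\quad \omega_j=\frac{n_{j-1}p_0\Delta_j^2}{8},\quad q_j=e^{-\omega_j}.$$

Three facts follow directly.

- Since $\sum_{j\ge2}j^{-\beta}<1/(\beta-1)$, we have $p_0/4<\rho_1\le\sup_j\rho_j<p_0$.
- We have $n_0\rho_1\ge1$ and $n_0\le16\Lambda/p_0+1\le n_1/2$. Also $\rho_jn_j>1$ for $j\ge1$.
- Since $j^52^{5-j}<5000$, we have $\omega_j\ge5000\Lambda2^{j-5}j^{-4}\ge j\Lambda$. In particular, $q_0:=1-\sum_{j\ge1}q_j$ is positive.

To define $\psi_j$, consider an infinite sequence of iterations, and let $K_j$ be the number accepted among the first $n_j$. Put
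$$W=\sum_{i\ge0}q_i1\{G=n_i+1\},\qquad \sigma=\min\{j\ge1:K_j\ge\rho_jn_j\}.$$
Set $\psi_0=0$, and for $j\ge1$,
$$\psi_j(k)=\frac{\mathbb E\big[W1\{\sigma=j\}\,\big|\,K_j=k\big]}{sq_j}. \tag{5}$$

On $\{\sigma=j\}$ we have $G\le n_j$, so $W1\{\sigma=j\}$ depends only on the first $n_j$ acceptance indicators. Given $K_j=k$, these are a uniformly random arrangement of $k$ ones. Hence $\psi_j$ does not depend on $p$. Also $\psi_j(k)=0$ for $k<\rho_jn_j$, and in particular for $k\le1$.

The next lemma shows that the $\psi_j(k)$ are valid probabilities.

**Lemma 8.** *For all $j$ and $k$, $0\le\psi_j(k)\le\eta/2$.*

*Proof.* Since $n_0\rho_1\ge1$, the function $x(1-x)^{n_0}$ decreases on $[\rho_1,1]$. The choice of $n_0$ gives $(1-\rho_1)^{n_0}\le q_1e^{-\Lambda}$. So
$$x(1-x)^{n_0}\le p_0q_1e^{-\Lambda}=s\eta q_1/8\qquad\text{for }x\in[\rho_1,1]. \tag{6}$$

Write $\rho=k/n_j$. We may assume that $j\ge1$ and $\rho\ge\rho_j$. For $j=1$, the numerator in (5) is at most
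$$P(G=n_0+1\mid K_1=k)=P(K_0=0\mid K_1=k)\frac{k}{n_1-n_0}\le2\rho(1-\rho)^{n_0},$$
and (6) gives the claim.

Let $j\ge2$. Given $K_{j-1}$ and $K_j=k$, any fixed iteration among the first $n_j$ is accepted with probability at most $k/n_{j-1}=2\rho$. The event $\{G=n_i+1\}$ requires iteration $n_i+1$ to be accepted, only terms with $i<j$ contribute, and $\sum_iq_i=1$. So the numerator in (5) is at most
$$2\rho\,P(K_{j-1}<\rho_{j-1}n_{j-1}\mid K_j=k).$$

Put $m=n_{j-1}p_0\ge4$ and $y=(\sqrt\rho-\sqrt{\rho_{j-1}})/\sqrt{p_0}\ge\Delta_j$. The Chernoff lower-tail bound also holds for sampling without replacement (Hoeffding, 1963, Theorem 4), so
$$P(K_{j-1}<\rho_{j-1}n_{j-1}\mid K_j=k)\le\exp\Big(-\frac{n_{j-1}(\rho-\rho_{j-1})^2}{2\rho}\Big)\le e^{-my^2/2}. \tag{7}$$
Finally, $\rho\le p_0(1+y)^2\le2p_0e^{y^2}$. The numerator is therefore at most
$$4p_0e^{-my^2/4}\le4p_0e^{-2\omega_j}\le4p_0e^{-\Lambda}q_j=s\eta q_j/2.\qquad∎$$

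**Theorem 9.** *Under Assumption 2, Algorithm 1 is exact, has data-independent runtime, and has leakage at most $\eta$. For a constant $C_\beta$ depending only on $\beta$,*
$$\mathbb ET\le\frac{\Lambda+3\log\Lambda+C_\beta}{\lambda(p_0)}.$$
*Moreover, $P(T>t)\le\exp(-ct/\log^{2\beta}t)$ for all large $t$, where $c>0$ depends only on the public parameters.*

*Proof.* The runtime $n_J$ is drawn without reference to the data.

*Exactness.* Condition on $J=j$ and on the acceptance indicators. The accepted iterations are then independent and identically distributed. If $K=0$, the output has distribution $L$. If $K\ge1$, the first accepted sample is replaced with probability $(s/p)\psi_j(K)$. On that event it has distribution $L$, and its replacement has distribution $\pi$. Hence the distribution of $X$ given $J=j$ is
$$\pi+\gamma_j(L-\pi),\qquad \gamma_j=(1-p)^{n_j}-\frac sp\,\mathbb E\psi_j(K_j). \tag{8}$$

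Since $p\ge p_0>\sup_j\rho_j$, the law of large numbers gives $\sigma<\infty$ almost surely. By (5),
$$s\sum_jq_j\mathbb E\psi_j(K_j)=\sum_{j\ge1}\mathbb E[W1\{\sigma=j\}]=\mathbb EW=p\sum_jq_j(1-p)^{n_j}.$$
So $\sum_jq_j\gamma_j=0$, and $X\sim\pi$.

*Leakage.* By (1), the density of (8) with respect to $\pi$ differs from 1 by at most
$$\frac ps|\gamma_j|=\Big|\frac{p(1-p)^{n_j}}{s}-\mathbb E\psi_j(K_j)\Big|.$$
Both terms lie in $[0,\eta/2]$, by (6) and Lemma 8. So the density lies in $[1-\eta/2,1+\eta/2]\subset[e^{-\eta},e^\eta]$. Definition 1 holds with $\nu$ the distribution of $n_J$.

*Mean.* We have $\lambda(p_0)-\lambda(\rho_1)\le2(p_0-\rho_1)\le4p_0/\Lambda$ and $\lambda(\rho_1)\ge p_0/4$. Therefore $\lambda(p_0)/\lambda(\rho_1)\le1+16/\Lambda$, and
$$n_0\le(\Lambda+3\log\Lambda+65)/\lambda(p_0).$$
The other levels contribute at most $n_1\big(\Lambda^{-3}+\sum_{j\ge2}2^{j-1}e^{-j\Lambda}\big)=O_\beta(1/p_0)$.

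*Tail.* For large $j$ we have $\omega_{j+1}\ge\omega_j+1$. So $P(T>t)\le2e^{-\omega_j}$ when $n_{j-1}\le t<n_j$. Here $\omega_j$ is a constant multiple of $2^jj^{-2\beta}$ and $t$ is of order $2^j$, which gives the claim. ∎

**Corollary 10.** *Among exact black-box samplers with data-independent runtime and leakage at most $\eta\in(0,1]$, the optimal expected runtime is*
$$\Theta\Big(\frac1{p_0}\log\frac{8p_0}{s\eta}\Big),$$
*with absolute constants. If $p_0/s\to\infty$ and $\log(1/\eta)=o(\log(p_0/s))$, it is $(1+o(1))\log(p_0/s)/\lambda(p_0)$.*

*Proof.* Parts 1 and 3 of Theorem 6 give $\tau\ge\Lambda/(125p_0)$, and part 1 gives the asymptotic lower bound. Theorem 9 with $\beta=2$ gives both upper bounds. ∎

The tail in Theorem 9 is sharp as well. Any exponent $2\beta>2$ is attainable, whereas the exponent 2 forces $\mathbb ET\ge1/s-1$ by part 2 of Theorem 6.

**Remark 11 (Computing the correction).** Let $H_j(i\mid k)=P(K_{j-1}=i\mid K_j=k)$, a hypergeometric probability. Let $B_j(k)=\mathbb E[W1\{G\le n_j,\sigma\ge j\}\mid K_j=k]$. Splitting on whether $G\le n_{j-1}$ gives
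$$B_j(k)=\frac{q_{j-1}\,k\,H_j(0\mid k)}{n_j-n_{j-1}}+\sum_{i<\rho_{j-1}n_{j-1}}H_j(i\mid k)B_{j-1}(i),$$
where the sum is absent for $j=1$. Then $\psi_j(k)=B_j(k)1\{k\ge\rho_jn_j\}/(sq_j)$. So $\psi_J$ can be tabulated in a number of operations polynomial in $n_J$, before the data are read.

### 4.2 Extension to interruptible samplers

Because $s$ enters only through its logarithm, an exponentially small squeeze is affordable. We can exploit this whenever accepted samples are available from something faster than rejection sampling.

A *trial* is a procedure of fixed cost that succeeds with probability at least $1/2$ and, given success, returns a draw from $\pi_D$. The success probability may depend on $D$ and need not be known. For example, take an exact sampler whose output is independent of its runtime, called *interruptible* by Fill (1998), with expected runtime at most $\tau$. Cutting it off at time $\lceil2\tau\rceil$ and padding shorter runs gives a trial.

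**Theorem 12.** *Suppose that part 1 of Assumption 2 holds for some $s\in(0,1]$, and that a trial is available. For $\eta\in(0,1]$, there is an exact sampler with data-independent runtime and leakage at most $\eta$ that uses $O(\log(8/(s\eta)))$ rounds in expectation. Each round consists of one trial and two target evaluations.*

*Proof.* Choose $n_j,\rho_j,q_j$ as above for $p_0=1/2$, $\beta=2$ and squeeze ratio $s/2$, so that $\Lambda=\log(8/(s\eta))$. Call a round accepted if its trial succeeds, and let $p\ge1/2$ be the probability of this.

Mark an accepted round with output $x$ if two independent events both occur: a coin of bias $c_LL(x)/\tilde\pi(x)$ lands heads, and one ordinary rejection sampling iteration accepts. Rounds that fail make two dummy evaluations. With $Z=\int\tilde\pi$, an accepted round is marked with probability $(c_L/Z)(Z/c_U)=s$, and its output then has distribution $L$.

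Run Algorithm 1 on these rounds. Define $\psi_j$ by (5), with the original $s$ and with $W=\sum_iq_i1\{G>n_i\}\le1$. On $\{\sigma=j\}$, this $W$ again depends only on the first $n_j$ rounds. The numerator in (5) is at most $(1-\rho_1)^{n_0}$ for $j=1$, and at most the bound (7) for $j\ge2$. In both cases it is at most $q_je^{-\Lambda}$, so $\psi_j\le\eta/8$.

Now (8) holds with $\gamma_j=(1-p)^{n_j}-s\mathbb E\psi_j(K_j)$. As before,
$$\sum_jq_j\gamma_j=\sum_jq_j(1-p)^{n_j}-\mathbb EW=0.$$
Finally, $|\gamma_j|\le s\eta/8$ and $L/\pi\le1/s$, which gives the leakage bound. The expected number of rounds was bounded in Theorem 9. ∎

### 4.3 Private runtime without a squeeze function

By Remark 7, a bound on the acceptance probability alone does not allow an exact sampler with data-independent runtime. Under that assumption, Awan and Rao give an approximate sampler that increases $\delta$. If we ask only for small leakage, exactness and pure DP are both possible. We combine a minimum number of iterations, as in Ilvento (2020), with a geometric tail.

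**Proposition 13.** *Suppose only that $p_D\ge p_0$, where $p_0\le1/2$. For $\eta\in(0,1]$, let $m=\lceil\log(8/\eta)/\lambda(p_0)\rceil$ and draw $S\sim m+\mathrm{Geom}(p_0)$ independently. Publishing $X_G$ at time $T=\max(G,S)$ is exact, has leakage at most $\eta$, and satisfies $\mathbb ET\le m+2/p_0$.*

*Proof.* The sample $X_G\sim\pi$ is independent of $T$, and $\mathbb ET\le\mathbb ES+\mathbb EG$. Both $S$ and $T$ exceed $m$, and for $t>m$,
$$\frac{P(T=t)}{P(S=t)}=P(G\le t)+P(S<t)\frac{P(G=t)}{P(S=t)}.$$
The first term lies in $[1-\eta/8,1]$. Since $mp_0\ge1$, the second is at most $p(1-p)^m/p_0\le(1-p_0)^m\le\eta/8$. Take $\nu$ to be the distribution of $S$. ∎

This runtime is optimal up to a constant factor, by part 3 of Theorem 6.

We can also drop $p_0$. Suppose that $p_D\in(0,1)$ and that $R=\sup\lambda(p_D)/\lambda(p_{D'})$, over adjacent databases, lies in $(1,\infty)$. In this setting Awan and Rao prove $(\epsilon,\delta)$ bounds, with $\delta>0$, for the unmodified runtime. The random pass probability of Cohen et al. (2023) turns these into pure DP at the optimal threshold.

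**Proposition 14.** *Let $k\ge1$ and draw $V$ once from the density $kv^{k-1}$ on $(0,1)$. Keep each accepted sample with probability $V$, and publish the first one kept. This sampler is exact, $X$ is independent of $T$, and $T$ is $(k\log R)$-DP. For $k>1$, $\mathbb ET=k/((k-1)p_D)$.*

*Conversely, suppose that $D_0,D_1,\dots$ are consecutively adjacent and $\lambda(p_{D_i})=\lambda_0R^{-i}$. If a finite publication time $T\ge G$ is $\epsilon_T$-DP, then $\epsilon_T\ge\log R$, and equality forces $\mathbb E_{D_0}T=\infty$.*

*Proof.* Given $V$, we have a rejection sampler for $\pi$ with acceptance probability $pV$. This gives exactness, independence and the mean. Moreover,
$$P(T=t)=p\,\mathbb E[V(1-pV)^{t-1}]=kp^{-k}\int_0^pu^k(1-u)^{t-1}\,du.$$
So $P(T=t)/p$ is nonincreasing in $p$, and $p^kP(T=t)$ is nondecreasing. For adjacent databases with $p\ge p'$, the likelihood ratio therefore lies in $[(p/p')^{-k},p/p']$. Since $\lambda(p)/p$ is increasing, $p/p'\le R$.

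For the converse, fix $t$ with $P_{D_0}(T\le t)>0$. Then $e^{-i\epsilon_T}P_{D_0}(T\le t)\le P_{D_i}(G\le t)\le t\lambda_0R^{-i}$ for all $i$, so $\epsilon_T\ge\log R$.

For real $t\le R^i/\lambda_0$, we also have $P_{D_0}(T>t)\ge e^{-i\epsilon_T}P_{D_i}(G>t)\ge e^{-i\epsilon_T-1}$. Integrating over the intervals $(R^{i-1}/\lambda_0,R^i/\lambda_0]$ gives
$$\mathbb E_{D_0}T\ge\frac{1-1/R}{e\lambda_0}\sum_{i\ge0}(Re^{-\epsilon_T})^i,$$
which diverges when $\epsilon_T=\log R$. ∎

## 5. Application to the exponential mechanism

We give two instances in which the logarithmic dependence on $s$ yields an exponential saving.

### 5.1 Bounded losses

**Example 15.** Let $\tilde\pi_D(x)=\exp\big(-\frac\epsilon2\sum_{i=1}^n\ell(x;d_i)\big)\pi_0(x)$, where $\pi_0$ is a probability density, $\ell\in[0,1]$ and $\epsilon n\ge2$. Suppose that every possible record has mean loss at most $\mu\le1$ under $\pi_0$. For instance, each person may veto at most a fraction $\mu$ of the options.

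With $U=L=\pi_0$ we have $s=e^{-\epsilon n/2}$, and Jensen's inequality gives $p_D\ge e^{-\epsilon n\mu/2}$. The squeeze sampler needs $e^{\epsilon n/2}$ iterations on average, while Algorithm 1 needs $O\big((\epsilon n+\log(1/\eta))e^{\epsilon n\mu/2}\big)$.

### 5.2 Strongly concave and smooth utilities

Let $\log\tilde\pi_D$ be twice differentiable, $\alpha$-strongly concave and $\alpha\kappa$-smooth on $\mathbb R^d$. As in Awan and Rao (2023), the mode is assumed to be available. Unlike them, we also evaluate gradients, each at fixed cost.

After shifting and rescaling, $\tilde\pi=e^{-V}$ with $V(0)=0$, $\nabla V(0)=0$ and $I\preceq\nabla^2V\preceq\kappa I$. Then $L=N(0,I/\kappa)$ and $U=N(0,I)$ give $s=\kappa^{-d/2}$, so the squeeze sampler has expected runtime $\kappa^{d/2}$.

To apply Theorem 12 we need a trial. The next lemma is only a tool, and we claim no novelty for it. It applies the general form of Fill's algorithm (Fill et al., 2000) to Neal's (2002) coupling by Langevin and random-grid updates. An independence update bounds the state space, as in Murdoch (2000), and the updates are written as invertible maps, as in Neal (2012).

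**Lemma 16.** *There is a trial that makes a fixed number $\kappa^4d^8\,\mathrm{polylog}(2d\kappa)$ of evaluations of $V$ and $\nabla V$.*

*Proof.* Let $b=C\log(2d\kappa)$ for a large absolute constant $C$, and set
$$h=\kappa^{-2}d^{-7/2}b^{-8},\quad n=\lceil b/h^2\rceil,\quad r=3\kappa^{-1}d^{-2}b^{-3},\quad \delta=\kappa^{-1}d^{-1}b^{-2}.$$

*Updates.* An update uses independent variables $v$, with density proportional to $e^{-F(v)}$, and $w\sim\mathrm{Exp}(1)$. It also uses a volume-preserving involution $(x,v)\mapsto(x',v')$. Let $\Delta H$ be the resulting change in $V(x)+F(v)$. The update maps $(x,v,w)$ to $(x',v',w-\Delta H)$ if $w\ge\Delta H$, and otherwise leaves it fixed. It is an involution that preserves volume and $V(x)+F(v)+w$. Hence it preserves the joint distribution of $(x,v,w)$ when $x\sim\pi$.

A *block* consists of the following updates, indexed by $t$.

- For $t=0$: $v\sim N(0,2I)$ and $(x',v')=(v,x)$.
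- For $1\le t\le n$: $v\sim N(0,I)$, $x'=x+hv-\frac{h^2}2\nabla V(x)$ and $v'=-v+\frac h2(\nabla V(x)+\nabla V(x'))$.
- For $t=n+1$: $v$ is uniform on $[0,1)^d$, $x'$ is the point of $\delta(\mathbb Z^d+v)$ nearest to $x$, and $v'=x/\delta\bmod1$. Ties form a null set.

Let $y_0=0$ and $y_t=y_{t-1}+hv_t-\frac{h^2}2\nabla V(y_{t-1})$. Call a step $1\le t\le n$ *doubtful* if $w_t<3\kappa dh^2b^2$. Call the block *good* if:

1. $|v_t|,|y_t|\le b\sqrt d$ for $0\le t\le n$;
2. at most $\kappa db^4$ steps are doubtful;
3. the ball of radius $r$ about $y_n$ lies inside one rounding cell of the last update, and $w_{n+1}\ge3/b$.

These conditions do not involve the starting point, and can be checked with $n$ gradient evaluations.

*A block is good with probability at least $1/2$.* The bounds on $v_t$ fail with probability at most $2d(n+1)e^{-b^2/4}$. The map $x\mapsto x-\frac{h^2}2\nabla V(x)$ fixes 0 and contracts distances by a factor $1-h^2/2$. So $|y_t|^2+(n-t)h^2d$ is a nonnegative supermartingale, and the bounds on $y_t$ fail with probability at most $nh^2/b^2\le2/b$. Condition 2 fails with probability at most $6/b$, by Markov's inequality. Condition 3 fails with probability at most $2rd/\delta+3/b=9/b$. For large $C$ the total is below $1/2$.

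*A good block sends all starting points to the same point.* Write $x_t$ for the state after update $t$. If update 0 rejects, then $V(x)-|x|^2/4<V(v_0)$, so $|x|^2\le2\kappa|v_0|^2$. Whether or not it rejects, $|x_0|\le2b\sqrt{\kappa d}$.

Let $m_t$ count the doubtful steps up to time $t$. We claim that
$$|x_t-y_t|\le(1-h^2/2)^t|x_0|+2hb\sqrt d\,m_t.$$
Suppose this holds at time $t-1$. Its last term is at most 1, so $x=x_{t-1}$ satisfies $|x|\le4b\sqrt{\kappa d}$, and the proposal satisfies $|x'-x|\le2hb\sqrt d$. Direct expansion, followed by convexity and smoothness, gives
$$\begin{aligned}\Delta H&=V(x')-V(x)-\tfrac12\langle\nabla V(x)+\nabla V(x'),x'-x\rangle+\tfrac{h^2}8\big(|\nabla V(x')|^2-|\nabla V(x)|^2\big)\\&\le2\kappa dh^2b^2+\tfrac52\kappa^{5/2}dh^3b^2\le3\kappa dh^2b^2.\end{aligned}$$
A step that is not doubtful is therefore accepted, and contracts $|x-y|$. A doubtful step ends within $2hb\sqrt d$ of the proposal. This proves the claim.

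For large $C$, it follows that $|x_n-y_n|\le e^{-b/2}|x_0|+2r/3\le r$. By condition 3, the last proposal is the same for every starting point. It moves the state by at most $\delta\sqrt d$, within a region where $|\nabla V|\le3\kappa b\sqrt d$. Hence $\Delta H\le3/b$, and it is accepted.

*The trial.* Concatenate $M=\lceil\log_2(2/s)\rceil$ blocks. Let $u$ collect all their auxiliary variables, with product distribution $\mu$. The composite map $\Gamma(x,u)=(z,u')$ preserves $\pi\otimes\mu$, and is inverted by applying the updates in reverse order.

Draw $(z,u')\sim L\otimes\mu$ and compute $(x,u)=\Gamma^{-1}(z,u')$. Succeed, with output $x$, if some block of $u$ is good.

The pair $(x,u)$ has density $(L/\pi)(z(x,u))\le1/s$ with respect to $\pi\otimes\mu$. So the failure probability is at most $2^{-M}/s\le1/2$. The success event depends only on $u$, and on that event $z$ depends only on $u$. Hence $x\sim\pi$ given success. The cost is a fixed $O(Mn)$ evaluations. ∎

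**Corollary 17.** *In this setting, for every $\eta\in(0,1]$ there is an exact sampler with data-independent runtime and leakage at most $\eta$ whose expected number of evaluations is at most*
$$\kappa^4d^8\big(d+\log(1/\eta)\big)\,\mathrm{polylog}(2d\kappa).$$
*If the mechanism is $\epsilon$-DP, then its output and runtime are jointly $(\epsilon+2\eta)$-DP.*

*Proof.* Apply Theorem 12 with $s=\kappa^{-d/2}$ and the trial of Lemma 16. ∎

## 6. Discussion

We determined the optimal cost of exact black-box sampling with a data-independent runtime and small leakage. A squeeze function is needed, but its mass enters only logarithmically. Achieving this requires a runtime with a slightly heavier than exponential tail, which explains why geometric wait-times cannot do better than $1/s-1$. When a private runtime is enough, Propositions 13 and 14 are simpler and need no squeeze.

Our results count evaluations and assume exact real arithmetic, so an implementation must also make each iteration, and any search for the mode, take data-independent time. We did not optimize the constant $C_\beta$ or the exponents in Corollary 17, which are far from practical. Our leading constant is sharp for $\log(p_0/s)$, but the sharp constant for $\log(1/\eta)$ remains open.
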